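\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{assump}{Assumption}
\newtheorem{defi}{Definition}
\newtheorem{exam}{Example}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}
\numberwithin{equation}{section}

\newcommand{\va}{\bm{a}}
\newcommand{\vb}{\bm{b}}
\newcommand{\vc}{\bm{c}}
\newcommand{\vx}{\bm{x}}
\newcommand{\mW}{\bm{W}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\sR}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ddt}{\frac{\mathrm{d}}{\mathrm{d}t}}

\title{On initial condensation in three-layer neural networks:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The early training of a three-layer neural network with small initial weights is modeled by the gradient ascent of a cubic energy. Chen and Luo proved that, once a set of sign conditions called the final stage condition is met, this model aligns the input weights of every first-layer neuron with one direction. We give a short proof of their theorem from the conservation laws and one scalar differential inequality. It needs no angle estimates and no energy upper bound of the kind used in their proof, and it uses only half of the hypothesis. We also reprove their blow-up theorem and their energy upper bound in a few lines each. Finally, we show that the half of the condition we use is necessary for condensation, and that the whole condition is reached almost surely from Gaussian initial data.
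\end{abstract}

\section{Introduction}\label{sec::Intro}
The scale of the initial weights has a strong effect on how a neural network (NN) trains. When it is small, the input weights of the hidden neurons tend to gather along a few directions, so that a wide network behaves like a narrow one. This is known as condensation \cite{luo2021phase,zhou2022towards}.

For three-layer NNs, Chen and Luo \cite{chen2024dynamics} reduce the initial stage of training to a quadratic system of differential equations, the effective dynamics. Their main theorem says that, under a final stage condition, the component $c_i$ of the $i$-th input weight along a target direction diverges for \emph{every} neuron $i$. That some $c_i$ diverges follows from blow-up. The work lies in showing that no neuron is left behind.

Their proof first propagates the final stage condition in time. It then separates bounded from unbounded coordinates, solves an auxiliary differential equation, and estimates four families of angles in order to bound the energy from above. That bound allows them to cut time into infinitely many intervals, on each of which $|c_i|$ gains a fixed amount.

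We replace this chain by two observations. First, a solution of a quadratic system that blows up at time $T^*$ has size at least of order $(T^*-t)^{-1}$. Second, a matrix conservation law preserves the signs in the final stage condition, so the acceleration of $|c_i|$ is at least a constant times the squared norm of the output layer. Integrating $(T^*-t)^{-2}$ twice gives a divergent logarithm, and the theorem follows. The contributions of this paper are the following.
\begin{enumerate}
\item We prove the condensation theorem of \cite{chen2024dynamics} from half of its hypothesis (Theorem~\ref{thm::Condense}). The complete argument consists of Proposition~\ref{prop::Conservation} and the proof of that theorem.
\item We give short proofs of the other two theorems of \cite{chen2024dynamics}, on blow-up and on the growth of the energy, also under weaker hypotheses (Theorems~\ref{thm::BlowUp} and~\ref{thm::UpperBound}). Neither is needed for condensation.
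\item We settle the necessity of the final stage condition, which was left open in \cite{chen2024dynamics,chen2025condensation}, and show that the condition is reached with probability one (Theorems~\ref{thm::Necessity} and~\ref{thm::Generic}).
\end{enumerate}

Section~\ref{sec::RelaWork} reviews earlier work and identifies what we borrow. Section~\ref{sec::Prel} sets up the effective dynamics and treats blow-up. Section~\ref{sec::Final} contains the results on condensation.

\section{Related Works}\label{sec::RelaWork}
Maennel et al.\ \cite{maennel2018gradient} described the early alignment of neurons in two-layer ReLU NNs. Luo et al.\ \cite{luo2021phase} located the condensed regime in a phase diagram, and Zhou et al.\ \cite{zhou2022towards} studied the directions on which neurons condense.

The closest work is that of Chen and Luo \cite{chen2024dynamics}, to whom the model, the final stage condition and the original forms of Theorems~\ref{thm::BlowUp}--\ref{thm::Condense} are due. Their later paper on transformers \cite{chen2025condensation} arrives at the same system and proves condensation by the same route. We know of no other proof. We keep two of their computations. One is the inequality $\ddot c_i\ge c_i\norm{\va}^2$, which they also integrate twice in their last step. The other is the identity behind the conserved quantity $H$ of Section~\ref{sec::BlowUp}.

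Kumar and Haupt \cite{kumar2025early} study gradient ascent for general homogeneous networks and use a Kurdyka--{\L}ojasiewicz inequality to show that solutions which blow up converge in direction. This does not by itself give condensation of every neuron, because the limiting direction may have zero entries. Their work contains versions of the rate bound \eqref{eq::Rate} and of the monotonicity in Proposition~\ref{prop::Normalized}. Bounding a norm from below by integrating back from the blow-up time is a classical device, found for instance in Leray \cite{leray1934}, and the monotonicity is akin to that of the normalized margin of Lyu and Li \cite{lyu2020gradient}.

Our remaining tools come from the theory of linear networks. The matrix conservation laws appear in \cite{arora2018optimization,du2018algorithmic}. They were used to prove alignment of layers by Ji and Telgarsky \cite{ji2019gradient}, and to bound the speed of training from below by Min et al.\ \cite{min2023convergence}. The rotation symmetry of the hidden layers is also standard; see, for example, \cite{jacot2021saddle}. Everything we need from these sources is proved below.

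\section{Preliminaries}\label{sec::Prel}
\subsection{Notations}
The hidden layers have width $m$, and $[m]=\{1,\dots,m\}$. We write $\langle\cdot,\cdot\rangle$ and $\norm{\cdot}$ for the Euclidean inner product and norm; for matrices these are the Frobenius ones. The $i$-th row of a matrix $\vb$ is $\vb_i$ and its $i$-th column is $\vb^i$. A dot denotes a time derivative.

\subsection{Problem Formulation}\label{sec::ProbForm}
Take the network $\vx\mapsto\va^\T\sigma(\mW^{[2]}\sigma(\mW^{[1]}\vx))$, where $\sigma$ is smooth, $\sigma(0)=0$ and $\sigma'(0)\ne0$. It is trained by gradient flow on the square loss over samples $(\vx_k,y_k)$, starting from independent $\mathcal N(0,\varepsilon^2)$ weights. The target direction $\bm v$ is the unit vector along $\sum_k y_k\vx_k$, which is assumed nonzero. After the weights are divided by $\varepsilon$ and time is rescaled, the leading order of the flow is the gradient ascent of $\va^\T\mW^{[2]}\mW^{[1]}\bm v$. In the variables $\vb=\mW^{[2]}$ and $\vc=\mW^{[1]}\bm v$, this is the effective dynamics of \cite{chen2024dynamics}:
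\begin{equation}\label{eq::Model}
\dot{\va}=\vb\vc,\qquad \dot{\vb}=\va\vc^\T,\qquad \dot{\vc}=\vb^\T\va,
\end{equation}
where $\va,\vc\in\sR^m$ and $\vb\in\sR^{m\times m}$. Its energy is $E=\va^\T\vb\vc$.

As in \cite{chen2024dynamics}, all theorems concern system \eqref{eq::Model}. We consider a nonzero solution on its maximal interval $[0,T^*)$, with $T^*\le+\infty$. By the basic theory of ordinary differential equations, it never passes through the origin, and if $T^*$ is finite its norm tends to infinity as $t\to T^*$. The system is symmetric under $(\va,\vb,\vc)\mapsto(\vc,\vb^\T,\va)$.

\subsection{Blow Up}\label{sec::BlowUp}
We measure the size of the solution by
\[
\rho=\max\{\norm{\va},\norm{\vb},\norm{\vc}\}>0 .
\]
The first proposition is the only preparation needed for the condensation theorem.

\begin{prop}[conservation laws and blow up rate]\label{prop::Conservation}
The matrices $\bm P=\vb\vb^\T-\va\va^\T$ and $\bm Q=\vb^\T\vb-\vc\vc^\T$ are constant. Each of $\norm{\va}^2$, $\norm{\vb}^2$, $\norm{\vc}^2$ differs from $\rho^2$ by a constant, and $\rho\dot\rho=E$. If $T^*<+\infty$, then
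\begin{equation}\label{eq::Rate}
\rho(t)\ge\frac1{T^*-t},\qquad 0\le t<T^*.
\end{equation}
\end{prop}

\begin{proof}
We have $\ddt(\vb^\T\vb)=\vc\va^\T\vb+\vb^\T\va\vc^\T=\ddt(\vc\vc^\T)$, so $\bm Q$ is constant, and by symmetry so is $\bm P$. Next,
\begin{equation}\label{eq::Euler}
\langle\va,\dot{\va}\rangle=\langle\vb,\dot{\vb}\rangle=\langle\vc,\dot{\vc}\rangle=E,
\end{equation}
so the three squared norms differ by constants. Hence the same one of them equals $\rho^2$ at all times, and $\rho\dot\rho=E\le\rho^3$. This says that $-\ddt\rho^{-1}\le1$. If $T^*$ is finite, then $\rho^{-1}\to0$ at $T^*$, and integrating from $t$ to $T^*$ gives \eqref{eq::Rate}.
\end{proof}

For the results on the energy we also use the identity
\begin{equation}\label{eq::DeriE}
\dot E=\norm{\dot{\va}}^2+\norm{\dot{\vb}}^2+\norm{\dot{\vc}}^2,
\end{equation}
which holds because \eqref{eq::Model} is the gradient ascent of $E$.

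\begin{prop}[normalized energy]\label{prop::Normalized}
The ratio $\gamma=E/\rho^3\le1$ is nondecreasing. If $E(t_0)>0$ for some $t_0$, then $T^*<+\infty$ and $E\to+\infty$ as $t\to T^*$.
\end{prop}

\begin{proof}
By \eqref{eq::Euler} and the Cauchy--Schwarz inequality, each term in \eqref{eq::DeriE} is at least $E^2/\rho^2$. Thus $\dot\gamma=\rho^{-3}(\dot E-3E^2/\rho^2)\ge0$. If $E(t_0)>0$, then $\ddt\rho^{-1}=-\gamma\le-\gamma(t_0)<0$ after $t_0$. Since $\rho^{-1}$ stays positive, $T^*$ is finite. Therefore $E\ge\gamma(t_0)\rho^3\to+\infty$.
\end{proof}

It remains to see when the energy becomes positive. Put
\[
H=\norm{\dot{\va}}^2-\norm{\dot{\vc}}^2+\delta\mu,\qquad
\delta=\norm{\va}^2-\norm{\vc}^2,\qquad
\mu=\min\{\norm{\va}^2,\norm{\vc}^2\}.
\]
The blow-up theorem of \cite{chen2024dynamics} assumes that $\delta(0)\neq0$ and $H(0)\ne0$. The second condition is enough.

\begin{thm}[blow up]\label{thm::BlowUp}
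If $H(0)\ne0$, then $T^*<+\infty$ and $E\to+\infty$ as $t\to T^*$.
\end{thm}

\begin{proof}
Differentiating \eqref{eq::Model} gives $\ddot{\va}=\norm{\vc}^2\va+\vb\dot{\vc}$ and $\ddot{\vc}=\norm{\va}^2\vc+\vb^\T\dot{\va}$. The two terms $\dot{\va}^\T\vb\dot{\vc}$ cancel in the difference
\[
\langle\dot{\va},\ddot{\va}\rangle-\langle\dot{\vc},\ddot{\vc}\rangle=E\norm{\vc}^2-E\norm{\va}^2=-\delta E .
\]
Since $\delta$ is constant and $\dot\mu=2E$, it follows that $H$ is constant. Moreover $|\delta|\mu\le\norm{\va}^2\norm{\vc}^2=\norm{\dot{\vb}}^2$, so \eqref{eq::DeriE} gives
\[
\dot E\ge|H|>0 .
\]
If $E\le0$ on all of $[0,T^*)$, then $\rho$ is nonincreasing and $T^*=+\infty$, which contradicts $E(t)\ge E(0)+|H|t$. So $E$ is positive at some time, and Proposition~\ref{prop::Normalized} applies.
\end{proof}

\section{Final Stage Condition}\label{sec::Final}
We now pass from the norms of the layers to individual neurons. The following hypothesis and definition are those of \cite{chen2024dynamics}. We have grouped the inequalities by layer.

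\begin{assump}[final stage condition]\label{assump::Final}
At some time $t_0\in[0,T^*)$, for all $i,j\in[m]$,
\begin{align}
c_i\,\va^\T\vb^i&>0, & \langle c_i\vb^i,c_j\vb^j\rangle&>0,\label{eq::FSCc}\\
a_i\,\vb_i\vc&>0, & \langle a_i\vb_i,a_j\vb_j\rangle&>0.\label{eq::FSCa}
\end{align}
\end{assump}

The two quantities in \eqref{eq::FSCc} are $c_i\dot c_i$ and $c_ic_j(\vb^\T\vb)_{ij}$. The symmetry of the system exchanges \eqref{eq::FSCc} and \eqref{eq::FSCa}.

\begin{defi}[condensed solution]\label{defi::Condensed}
A solution of \eqref{eq::Model} is \emph{condensed} if each $c_i$, $i\in[m]$, tends to $+\infty$ or to $-\infty$ as $t\to T^*$.
\end{defi}

In the effective dynamics $\dot{\mW}^{[1]}=\dot{\vc}\,\bm v^\T$, so the part of each row of $\mW^{[1]}$ orthogonal to $\bm v$ is constant. Along a condensed solution, every normalized row therefore converges to $\bm v$ or $-\bm v$. This is the form in which condensation is stated in \cite{chen2025condensation}.

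\subsection{Theoretical Results}\label{sec::TherRes}
Summing the first inequality of \eqref{eq::FSCc} over $i$ gives $E(t_0)>0$. The energy upper bound requires nothing more.

\begin{thm}[energy upper bound and blow up estimate]\label{thm::UpperBound}
Let $t_0$ be any time with $E(t_0)>0$, and let $C=\gamma(t_0)^{-4/3}\ge1$. For $t_0\le s<t<T^*$,
\begin{equation}\label{eq::Upper}
E(t)\le\frac1{\bigl(E(s)^{-1/3}-C(t-s)\bigr)^3}
\end{equation}
whenever the denominator is positive, and
\begin{equation}\label{eq::Time}
T^*\ge s+\frac{E(s)^{-1/3}}{C}.
\end{equation}
\end{thm}

\begin{proof}
Each term in \eqref{eq::DeriE} is at most $\rho^4$, and after $t_0$ we have $\rho^4=(E/\gamma)^{4/3}\le CE^{4/3}$ by Proposition~\ref{prop::Normalized}. Hence $\ddt E^{-1/3}\ge-C$, and so $E(t)^{-1/3}\ge E(s)^{-1/3}-C(t-s)$. This gives \eqref{eq::Upper}. Letting $t\to T^*$, where $E\to+\infty$, gives \eqref{eq::Time}.
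\end{proof}

\begin{rmk}
In \cite{chen2024dynamics} both bounds are derived under Assumption~\ref{assump::Final}, on a final interval $(T_3,T^*)$. The statement there leaves the positivity of the denominator implicit and prints \eqref{eq::Time} for all times. A restriction such as $s\ge t_0$ is needed, since $E^{-1/3}$ is unbounded just after a time at which $E$ crosses zero.
\end{rmk}

We come to the main theorem. Its proof uses only Proposition~\ref{prop::Conservation}.

\begin{thm}[condensation]\label{thm::Condense}
If \eqref{eq::FSCc} holds at some time $t_0$, and in particular if Assumption~\ref{assump::Final} holds, then the solution of \eqref{eq::Model} is condensed.
\end{thm}

\begin{proof}
Changing the signs of $c_i$ and $\vb^i$ together preserves \eqref{eq::Model} and \eqref{eq::FSCc}. We may therefore assume that all entries of $\vc$, $\dot{\vc}$ and $\vb^\T\vb$ are positive at $t_0$. Differentiating $\dot{\vc}=\vb^\T\va$ gives
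\begin{equation}\label{eq::Second}
\ddot{\vc}=\norm{\va}^2\vc+\vb^\T\vb\,\vc .
\end{equation}

\textbf{Step 1}: The signs persist. Let $[t_0,t_1)\subseteq[t_0,T^*)$ be the largest interval on which all entries of $\dot{\vc}$ are positive. There the entries of $\vc$ increase, hence so do those of $\vb^\T\vb=\bm Q+\vc\vc^\T$, and all of them stay positive. By \eqref{eq::Second}, for every $i$,
\begin{equation}\label{eq::Convex}
\ddot c_i\ge c_i(t_0)\norm{\va}^2\ge0,\qquad\text{and so}\qquad \dot c_i\ge\dot c_i(t_0)>0,
\end{equation}
on this interval. No entry of $\dot{\vc}$ can then vanish at $t_1$, so $t_1=T^*$.

\textbf{Step 2}: Every $c_i$ diverges. If $T^*=+\infty$, this is clear from \eqref{eq::Convex}. Otherwise let $D$ be the constant $\rho^2-\norm{\va}^2$. By \eqref{eq::Convex} and \eqref{eq::Rate},
\[
\ddot c_i(t)\ge c_i(t_0)\left(\frac1{(T^*-t)^2}-D\right).
\]
Integrating twice from $t_0$, on the bounded interval $[t_0,T^*)$, we obtain
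\[
c_i(t)\ge c_i(t_0)\ln\frac1{T^*-t}-O(1)\longrightarrow+\infty\qquad\text{as }t\to T^*. \qedhere
\]
\end{proof}

\subsection{Necessity and Genericity}\label{sec::Necessity}
The three theorems of \cite{chen2024dynamics} are now proved. On the basis of experiments, Chen and Luo suggested that their condition might also be necessary. The half used above is indeed necessary.

\begin{thm}[necessity]\label{thm::Necessity}
A condensed solution of \eqref{eq::Model} satisfies \eqref{eq::FSCc} at all times close enough to $T^*$.
\end{thm}

\begin{proof}
Since $|c_ic_j|\to\infty$, all the products $c_ic_j(\vb^\T\vb)_{ij}=c_ic_j(Q_{ij}+c_ic_j)$ are positive near $T^*$. There \eqref{eq::Second} gives $c_i\ddot c_i>0$, so $c_i\dot c_i$ is increasing. It cannot remain nonpositive, because $c_i^2\to\infty$. Hence it is positive near $T^*$.
\end{proof}

By symmetry, Assumption~\ref{assump::Final} holds if and only if all entries of both $\vc$ and $\va$ diverge. The half \eqref{eq::FSCa} is not necessary for condensation, as the next example shows.

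\begin{exam}
Let $m=2$, $\bm p=(1,0)^\T$, $\bm q=(1,1)^\T/\sqrt2$ and $r(t)=(1-t)^{-1}$. Then $(\va,\vb,\vc)=(r\bm p,\,r\bm p\bm q^\T,\,r\bm q)$ is a condensed solution of \eqref{eq::Model} with $a_2\equiv0$. It never satisfies \eqref{eq::FSCa}.
\end{exam}

Such solutions are exceptional for the initialization of Section~\ref{sec::ProbForm}.

\begin{thm}[almost sure condensation]\label{thm::Generic}
Let the entries of $\va(0)$, $\vb(0)$ and $\vc(0)$ be independent standard Gaussians. With probability one, Assumption~\ref{assump::Final} holds and the solution is condensed.
\end{thm}

\begin{proof}
At each initial point, $H$ agrees with one of two polynomials, according to which norm is the smaller in $\mu$. Setting $\vb=0$ shows that neither polynomial is zero, so $H(0)\ne0$ almost surely. Fix an initial point with $H(0)\neq0$. By Theorem~\ref{thm::BlowUp}, $E$ and $\rho$ tend to $+\infty$.

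\textbf{Step 1}: The outer layers align with their velocities. By Proposition~\ref{prop::Conservation},
\[
\dot E=\bigl(\norm{\vc}^4+\vc^\T\bm Q\vc\bigr)+\norm{\va}^2\norm{\vc}^2+\bigl(\norm{\va}^4+\va^\T\bm P\va\bigr)=3\rho^4+O(\rho^2).
\]
Since $\ddt\rho^6=6\rho^4E$, l'H\^opital's rule gives $\lim E^2/\rho^6=\lim\dot E/(3\rho^4)=1$. Thus $\gamma\to1$. Using $\norm{\dot{\vc}}\le\rho^2$, $\norm{\vc}\le\rho$ and \eqref{eq::Euler}, we get
\[
\norm{\rho^{-2}\dot{\vc}-\rho^{-1}\vc}^2\le2-2\gamma\longrightarrow0,
\]
and the same holds for $\va$.

\textbf{Step 2}: A criterion for Assumption~\ref{assump::Final}. Choose $t_k\to T^*$ along which $\va/\rho\to\bm p$ and $\vc/\rho\to\bm q$. These limits are unit vectors by Proposition~\ref{prop::Conservation}. Along this sequence,
\[
\rho^{-3}c_i\dot c_i\to q_i^2,\qquad
\rho^{-4}c_ic_j(\vb^\T\vb)_{ij}=\rho^{-4}c_ic_j(Q_{ij}+c_ic_j)\to q_i^2q_j^2,
\]
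and symmetrically for $\va$ and $\bm p$. If $\bm p$ and $\bm q$ have no zero entry, then \eqref{eq::FSCc} and \eqref{eq::FSCa} hold at $t_k$ for large $k$.

\textbf{Step 3}: Averaging over rotations. Let $G$ be the set of initial points whose solution satisfies Assumption~\ref{assump::Final}. It is open, by continuous dependence on initial data, and hence measurable. For orthogonal matrices $\bm U$ and $\bm V$, the triple $(\bm U\va,\bm U\vb\bm V^\T,\bm V\vc)$ solves \eqref{eq::Model} with the same $\rho$, $E$ and $H$, and its limits along $t_k$ are $\bm U\bm p$ and $\bm V\bm q$. Take $\bm U$ and $\bm V$ independent and Haar distributed. Each of these limits is then uniform on the unit sphere and almost surely has no zero entry. By Step 2, the rotated initial point lies in $G$ almost surely.

This holds for every initial point with $H(0)\ne0$. By Fubini's theorem, a Gaussian initial point rotated by an independent pair $(\bm U,\bm V)$ lies in $G$ almost surely. The rotated point is again standard Gaussian, so $G$ has probability one. Theorem~\ref{thm::Condense} then gives condensation.
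\end{proof}

\end{document}
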